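# Dictionary Growth in Sparse Learning of Kernel Transfer Operators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coherency-based sparsification represents a kernel Koopman operator by a dictionary of snapshot pairs, whose size levels off as data accumulate. In this paper, we ask how that final size depends on the time lag between the two snapshots. For smooth invertible dynamics in any dimension, we show that it grows exponentially in the lag, at exactly the topological entropy, up to a horizon set by Lyapunov exponents. For every smooth area-preserving diffeomorphism of a closed surface, we find the growth exponent at all lags proportional to the logarithm of the resolution. It is given by a variational principle that balances entropy against Hausdorff dimension. No uniform hyperbolicity, mixing or transitivity is assumed.**

## I. Introduction

Kernel methods approximate transfer operators from pairs consisting of a state and its image some time later [1]. Hou, Bose and Vaidya [2] sparsify such data by keeping only pairs that are mutually incoherent. Their Koopman estimator is computed from Gram matrices over the retained dictionary, whose size therefore determines the cost of the method. They observe, using [3], that the dictionary stays finite as the number of samples grows. Later work treats trajectory data and online updates [4], [5]. To our knowledge, the size at which the dictionary saturates has not been related to the dynamics.

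Such a relation should exist because the test in [2] acts on *pairs*. Two nearby states are both retained once the dynamics has pulled their images apart. This leads to our question: *how large is the saturated dictionary, as a function of the lag?*

The closest results come from smooth ergodic theory. Yomdin [6] and Kozlovski [7] identify the topological entropy with rates of volume growth; see [8] for a recent extension. Volume describes the dictionary only if the resolution is refined before the lag grows, since it counts sheets of data that a fixed resolution cannot tell apart. The neutralized entropy in [9] couples resolution and time, but it concerns one invariant measure and observes every intermediate state. Related logarithmic time scales appear heuristically in [10], and rigorously for noisy linear maps of the torus in [11].

In this paper, we let the lag and the resolution vary together. We prove an entropy law for the dictionary in every dimension, with a range of validity that cannot be improved in general. Our main result is a complete formula, beyond that range, for conservative surface maps. Its proof builds on techniques of Buzzi, Crovisier and Sarig [12], [13] and Burguet [14].

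## II. Dynamical Preliminaries

Let $\mathbb{X}$ be a compact, connected, $d$-dimensional $C^\infty$ submanifold of a Euclidean space, possibly with boundary. Let $T$ be a $C^\infty$ embedding of $\mathbb{X}$ into $\mathbb{X}\setminus\partial\mathbb{X}$. Extend $T$, and also $T^{-1}$ when $\partial\mathbb{X}=\emptyset$, to compactly supported smooth maps of the ambient space. Fix $\Lambda\ge2$ that bounds their first derivatives and the norm of $(DT)^{-1}$ on $\mathbb{X}$. The notation $DT^k$ refers to derivatives along $\mathbb{X}$. Constants $c,C>0$ may depend on parameters already fixed, but never on the lag, the resolution or the data.

Write $h(\mu)$ for the entropy of an invariant probability measure. The topological entropy $h_{\rm top}$ is its supremum over ergodic $\mu$. Denote the extreme Lyapunov exponents of an ergodic $\mu$ by $\lambda_+(\mu)$ and $-\lambda_-(\mu)$. If $h(\mu)>0$, Ruelle's inequality gives $\lambda_\pm(\mu)>0$. See [15] for background.

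For a map $f$ on a unit cube, set $|f|_j:=\sup\|D^jf\|$. We use the lemma of Yomdin and Gromov [6], [16].

**(Y)** If $|f|_p\le1$, the preimage under $f$ of a unit ball is covered by the images of at most $C_p$ maps $\psi$ of the cube into itself, with $|\psi|_j,|f\circ\psi|_j\le1$ for $1\le j\le p$. Here, $C_p$ depends only on $p$ and the dimensions.

Call $T$ a *conservative surface map* if $d=2$, $\partial\mathbb{X}=\emptyset$ and $T$ preserves a smooth area. Then $|\det DT^k|$ is bounded above and below, uniformly in $k$. Also, $\lambda_+=\lambda_-=:\lambda$ and $h\le\lambda$. For ergodic $\mu$ with $h(\mu)>0$, Young's formula [17] reads

$$\dim_H\mu=2h(\mu)/\lambda(\mu).\tag{1}$$

For non-ergodic measures, $\lambda$ denotes the averaged exponent.

Two saddle periodic orbits are *homoclinically related* if the unstable manifold $W^u$ of each meets the stable manifold $W^s$ of the other transversally. This equivalence relation extends to horseshoes and to ergodic measures of positive entropy [12, Section 2]. We need four known facts about conservative surface maps. In the first two, $\mu$ is ergodic with $h(\mu)>0$.

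**(K)** For each $\eta>0$, some horseshoe related to $\mu$ carries a measure with entropy above $h(\mu)-\eta$ and exponent below $\lambda(\mu)+\eta$. Finitely many related horseshoes lie in a common horseshoe ([18], [12, Section 2]). On a horseshoe, every invariant measure is approximated in entropy and exponent by ergodic ones [19].

**(Q)** If $\mathcal{O}$ is a saddle periodic orbit related to $\mu$, there are arbitrarily small open discs of positive $\mu$-measure bounded by two arcs of $W^s(\mathcal{O})$ and two arcs of $W^u(\mathcal{O})$ [12, Section 2].

**(S)** The local stable leaves of a horseshoe that have a tangency with a given $C^\infty$ curve form a set of transverse Hausdorff dimension zero. The leaves near any given leaf form a set of positive transverse dimension [12, Section 4, in particular Theorem 4.2].

**(C)** If ergodic measures $\mu_k$ satisfy $h(\mu_k)\to h_*>0$ and $\lambda(\mu_k)\to\lambda_*$, there are $\beta\in(0,1]$ and an invariant probability $\mu'$ with $h_*\le\beta h(\mu')$ and $\lambda_*=\beta\lambda(\mu')$ [13, Theorem C].

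## III. The Saturated Dictionary as a Covering of a Graph

Let $\kappa$ be a kernel with values in $[0,1]$ such that, for some $\omega>0$,

$$c|x-x'|^\omega\le1-\kappa(x,x')\le C|x-x'|^\omega\quad\text{on }\mathbb{X}\times\mathbb{X}.\tag{2}$$

Gaussian kernels and the mixture used in [2] have $\omega=2$. The Laplace kernel has $\omega=1$.

At lag $\tau$, the data are pairs $(x_i,y_i)$ with $y_i=T^\tau x_i$, for $i=1,\ldots,m$. Fix $\gamma\in(0,1)$. The online rule of [2] adds a pair $(x,y)$ to the dictionary $\mathcal{D}$ exactly when

$$\kappa(x,x')\,\kappa(y,y')\le\gamma\quad\text{for all }(x',y')\in\mathcal{D}.\tag{3}$$

Define the *resolution* and its logarithm by

$$r:=(1-\gamma)^{1/\omega},\qquad L:=\log(1/r).\tag{4}$$

The data lie on the graph $\Gamma_\tau:=\{(x,T^\tau x):x\in\mathbb{X}\}$. Let $N(\tau,r)$ be the least number of Euclidean balls of radius $r$ that cover $\Gamma_\tau$. Call $\mathcal{D}$ *saturated* if the data are $r$-dense in $\Gamma_\tau$.

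**Lemma 1.** *We have $|\mathcal{D}|\le CN(\tau,r)$. If $\mathcal{D}$ is saturated, then also $|\mathcal{D}|\ge cN(\tau,r)$.*

*Proof.* For $u,v\in[0,1]$, the number $1-uv$ lies between the maximum and the sum of $1-u$ and $1-v$. By (2) and (3), $\mathcal{D}$ is $cr$-separated, and every data pair is within $Cr$ of $\mathcal{D}$. Euclidean packing and covering numbers at comparable radii are comparable. ∎

Suppose the $x_i$ are i.i.d. with a density bounded below. A union bound over balls of radius $cr\Lambda^{-\tau}$ shows that $C(\Lambda^\tau/r)^d\log(2\Lambda^\tau/(r\zeta))$ samples saturate $\mathcal{D}$ with probability at least $1-\zeta$. For $\tau=O(L)$, this number is polynomial in $1/r$.

## IV. Growth of the Dictionary with the Lag

Let $\gamma\to1$ and $\tau/L\to s\in[0,\infty)$, with saturated dictionaries. Denote the smallest and largest limit points of $\log|\mathcal{D}|/L$, over all such sequences, by $\underline F(s)$ and $\overline F(s)$. When they agree, write $F(s)$, so that

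$$|\mathcal{D}|=r^{-F(s)+o(1)}.$$

Since $\Gamma_\tau\subset\mathbb{X}\times\mathbb{X}$ projects onto $\mathbb{X}$, we have $d\le\underline F\le\overline F\le2d$.

**Theorem 1.** *(a) For each $\eta>0$, there is $C$ such that $|\mathcal{D}|\le Cr^{-d}e^{\tau(h_{\rm top}+\eta)}$ for all lags, all $\gamma$ and all data.*

*(b) For each ergodic $\mu$ with $h(\mu)>0$,*

$$\underline F(s)\ge d+h(\mu)\min\{s,s_\mu\},\qquad s_\mu:=\frac1{\lambda_+(\mu)}+\frac1{\lambda_-(\mu)}.\tag{5}$$

*Consequently,*

$$F(s)=d+s\,h_{\rm top}\tag{6}$$

*holds for $s\le2/\log\Lambda$, for $s\le s_\mu$ if $\mu$ has maximal entropy, and for all $s$ if $h_{\rm top}=0$.*

Part (a) is a direct consequence of Yomdin's method. Part (b) shows that two snapshots reveal the full entropy, although the states between them are never observed. In particular, let $\mathcal{D}_\tau$ and $\mathcal{D}_0$ be saturated dictionaries at lags $\tau$ and $0$. For $s>0$ in the range of (6), $\tau^{-1}\log(|\mathcal{D}_\tau|/|\mathcal{D}_0|)\to h_{\rm top}$.

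At longer lags, different orbits produce indistinguishable pairs. Our main result quantifies this loss exactly.

**Theorem 2.** *For every conservative surface map and every $s\ge0$, the exponent $F(s)$ exists and*

$$F(s)=2+\sup_{\mu\ \mathrm{ergodic}}\ \min\{\,s\,h(\mu),\ \dim_H\mu\,\}.\tag{7}$$

Thus, measures of large entropy govern short lags, and measures of large dimension govern long lags. The sampling density plays no role. The two ends of this transition can be characterized.

**Corollary 1.** *Let $T$ be a conservative surface map with $h_{\rm top}>0$.*

*(i) The law (6) holds if and only if $s\le s_\mu$ for some ergodic measure $\mu$ of maximal entropy.*

*(ii) The ceiling $F(s)=4$ is reached at a finite $s$ if and only if area has positive metric entropy.*

### A. Proof Sketch

For the lower bound, we attach a piece of $\Gamma_\tau$ of subexponentially small size to each $\mu$-typical orbit. Each piece needs about $r^{-d}$ balls. The first snapshot determines about $L/\lambda_+$ initial steps of the orbit, and the second determines about $L/\lambda_-$ final steps. Orbits that differ in either window give separated pieces.

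For the upper bound in (7), we split $\Gamma_\tau$ according to whether $\|DT^\tau\|\le r^{-2}$. We count the first part by its area. On the second part, each snapshot lies in a thin set, and we count their product. Both counts reduce to the moments $\int\|DT^n\|^{1-a}$, which we bound using invariant measures. Optimizing over $a$ produces mixtures of measures. Recurrence then lets us replace each mixture by one ergodic measure.

## V. Proof of Theorem 1

For $p\ge3$, set $[f]_p:=|f|_1+|f|_p$. The Landau–Kolmogorov inequality on a cube gives

$$|f|_j\le C_p\,|f|_1^{1-\theta}\,[f]_p^{\theta},\qquad\theta=\frac{j-1}{p-1},\quad1\le j\le p.\tag{8}$$

**Lemma 2.** *For a smooth map $S$ with bounded derivatives, there is $\delta_0>0$ such that $|f|_1\le\delta_0$ implies $[S\circ f]_p\le(|S|_1+1)[f]_p$.*

*Proof.* Apart from $DS\cdot D^pf$, each term of $D^p(S\circ f)$ contains $i\ge2$ derivatives of $f$ whose orders sum to $p$. Put $\theta=(p-i)/(p-1)<1$. By (8), that term is at most $C|f|_1^{i-\theta}[f]_p^\theta\le C|f|_1^{i-1}[f]_p$. Take $\delta_0$ small. ∎

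### A. The Upper Bound

Fix integers $p,q$, and take $\delta\le1$ below the threshold of Lemma 2 for $T^q$. Call $f$ *small* if $|f|_1,|f|_p\le\delta$. Then $|T^q\circ f|_p\le2(\Lambda^q+1)\delta$. After we cut the cube into $C\Lambda^{qd/p}$ subcubes and rescale, (Y) applies to $\delta^{-1}T^q\circ f$. Hence, the set that $T^q\circ f$ sends into a given $\delta$-ball is covered by $C_p\Lambda^{qd/p}$ maps $\psi$ that are 1-Lipschitz and make $T^q\circ f\circ\psi$ small.

Start with finitely many small maps that cover $\mathbb{X}$, and repeat this step $\lfloor\tau/q\rfloor$ times. Choose $p$ and then $q$ large. Each Bowen ball $\{x':|T^kx'-T^kx|\le\delta,\ 0\le k\le\tau\}$ is then covered by $Ce^{\eta\tau/2}$ maps $\sigma$ for which $\sigma$ and $T^\tau\circ\sigma$ are $\Lambda^q$-Lipschitz. The corresponding pieces of $\Gamma_\tau$ need $Cr^{-d}$ balls each. By the definition of topological entropy, $Ce^{\tau(h_{\rm top}+\eta/2)}$ Bowen balls cover $\mathbb{X}$. Lemma 1 gives (a).

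### B. The Lower Bound

We may assume $s>0$. Choose $s_\pm>0$ with $\lambda_\pm s_\pm<1$ and $s_++s_-<s$. Choose $\eta>0$ with $3\eta s<1-\lambda_\pm s_\pm$. Put

$$\mathcal{J}:=\mathbb{Z}\cap\big([0,s_+L]\cup[\tau-s_-L,\tau]\big),\qquad B:=e^{\eta\tau},\qquad\rho:=B^{-2}.$$

Along the orbit of a $\mu$-typical $x$, write $A_{k,l}:=DT^{k-l}(T^lx)$. Let $\Pi^u_l$ and $\Pi^{cs}_l$ be the Oseledets projections at $T^lx$ for the positive and the nonpositive exponents. Let $\mathbb{G}_\tau$ be the set of $x$ for which, whenever $0\le l\le k\le\tau$,

$$\begin{aligned}\|A_{k,l}\Pi^{cs}_l\|&\le B,&\|A_{l,k}\Pi^u_k\|&\le B,\\ \|A_{k,l}\|&\le Be^{\lambda_+(k-l)},&\|A_{l,k}\|&\le Be^{\lambda_-(k-l)}.\end{aligned}\tag{9}$$

The tempered form of Oseledets' theorem [15] gives $\mu(\mathbb{G}_\tau)\to1$.

*Step 1: Many orbits differ on $\mathcal{J}$.* Take a finite partition $\xi$ with $\mu$-null boundaries and $h(\mu,\xi)\ge h(\mu)-\eta$. Let $\mathbb{S}\subset\mathbb{G}_\tau$ be a maximal set whose orbits are pairwise more than $\delta$ apart at some time in $\mathcal{J}$. Map each $x\in\mathbb{G}_\tau$ to a point $\pi(x)\in\mathbb{S}$ whose orbit is $\delta$-close on $\mathcal{J}$. Map the complement of $\mathbb{G}_\tau$ to one extra symbol.

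For $k\in\mathcal{J}$, the value $\pi(x)$ determines the atom of $T^kx$, unless $x\notin\mathbb{G}_\tau$ or $T^kx$ is within $\delta$ of another atom. For a small fixed $\delta$ and large $\tau$, Fano's inequality gives $H_\mu(T^{-k}\xi\,|\,\pi)\le\eta$. The chain rule gives $H_\mu(\bigvee_{k\in\mathcal{J}}T^{-k}\xi)\ge|\mathcal{J}|h(\mu,\xi)$. Therefore,

$$\log(|\mathbb{S}|+1)\ge|\mathcal{J}|\,(h(\mu)-2\eta).\tag{10}$$

*Step 2: Each orbit carries many pairs.* Fix $x\in\mathbb{S}$. In exponential charts along its orbit, $T$ acts as $v\mapsto A_{k+1,k}v+R_k(v)$, where $R_k(0)=0$ and $\|DR_k(v)\|\le C|v|$. Take $b^{cs}$ in the range of $\Pi_0^{cs}$ and $b^u$ in the range of $\Pi^u_\tau$, both of norm at most $B^{-4}$. Consider

$$v_k=A_{k,0}b^{cs}+A_{k,\tau}b^u+\sum_{0\le l<k}A_{k,l+1}\Pi^{cs}_{l+1}R_l(v_l)-\sum_{k\le l<\tau}A_{k,l+1}\Pi^u_{l+1}R_l(v_l).\tag{11}$$

On the ball $\max_k|v_k|\le\rho/2$, the right side has norm at most $2B^{-3}+C\tau B\rho^2$ and Lipschitz constant at most $C\tau B\rho$. For large $\tau$, it is a contraction of this ball. Its fixed point is an orbit of $T$ with $\Pi_0^{cs}v_0=b^{cs}$ and $\Pi^u_\tau v_\tau=b^u$.

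If two such orbits give pairs within distance $r$, their boundary data differ by at most $CBr$. Choosing the data on a grid yields at least $c(B^{-5}/r)^d$ pairs in $\Gamma_\tau$ that are more than $r$ apart.

*Step 3: Different orbits give separated pairs.* Suppose pairs constructed from distinct $x,x'\in\mathbb{S}$ are within distance $r$. Write their orbits as $v_k$ and $w_k$ in the charts of $x$. We claim that

$$|w_k-v_k|\le4Be^{\lambda_+k}r,\qquad0\le k\le s_+L.\tag{12}$$

By the choice of $\eta$, the right side is below $\rho/2$ for large $L$. If (12) holds before time $k$, variation of constants and (9) give

$$|w_k-v_k|\le2Be^{\lambda_+k}r+\sum_{l<k}Be^{\lambda_+(k-l-1)}C\rho|w_l-v_l|\le Be^{\lambda_+k}r\,(2+4C\tau B\rho).$$

This proves (12) by induction. The same argument runs backward from time $\tau$. Thus, the orbits of $x$ and $x'$ are $C\rho$-close on $\mathcal{J}$. Since $\rho\to0$, this contradicts the definition of $\mathbb{S}$.

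We conclude that $N(\tau,r)\ge c|\mathbb{S}|(B^{-5}/r)^d$. By (10),

$$\underline F(s)\ge d-5d\eta s+(s_++s_-)(h(\mu)-2\eta).$$

Letting $\eta\to0$ and optimizing $s_\pm$ proves (5). Finally, (6) follows from (a), (5) and $s_\mu\ge2/\log\Lambda$. ∎

## VI. Proof of Theorem 2

Call the supremum in (7) $\Phi(s)$. Equations (1) and (5) give $\underline F(s)\ge2+\Phi(s)$. It remains to bound $\overline F$.

For a compact $Z\subset\mathbb{X}$, let $\mathcal{E}_Z$ be the set of ergodic measures of positive entropy supported in $Z$. For $a\in[0,1]$, put

$$P_Z(a):=\max\Big\{0,\ \sup_{\mu\in\mathcal{E}_Z}\big(h(\mu)-a\lambda(\mu)\big)\Big\}.\tag{13}$$

This quantity is the same for $T$ and $T^{-1}$. For a set $U$, write $U_n:=\{x:T^kx\in U,\ 0\le k\le n\}$.

### A. Fractional Moments of the Derivative

**Lemma 3.** *Given $Z$, $a$ and $\eta>0$, there are a neighborhood $U$ of $Z$ and a constant $C$ such that*

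$$\int_{U_n}\|DT^n(x)\|^{1-a}\,\mathrm{d}x\le Ce^{n(P_Z(a)+\eta)}\quad\text{for all }n.\tag{14}$$

The proof discards long stretches of time in which a curve gains no new expansion. This idea is from [13], [14].

*Proof.* The case $a=1$ is trivial. Let $a<1$, write $P=P_Z(a)$, and suppose the claim fails. Then, along a sequence of neighborhoods $U$ shrinking to $Z$ and times $n\to\infty$, the integral exceeds $e^{n(P+\eta)}$.

Apply Fubini's theorem in a finite atlas. We obtain coordinate curves $\sigma$ of unit speed and length at most one, with uniformly bounded derivatives of each order, such that

$$\int_{\sigma^{-1}(U_n)}e^{(1-a)S_n(u)}\,\mathrm{d}u\ge ce^{n(P+\eta)},\qquad S_k(u):=\log|(T^k\circ\sigma)'(u)|.$$

*Step 1: Fixing the history of expansion.* We will choose integers $p$ and then $q$ large, in terms of $\eta$. Split $\{1,\ldots,n\}$ into $J=\lceil n/q\rceil$ consecutive blocks of length $q$, the last possibly shorter. Let $k_j$ be the first time at which $S_k(u)$ attains its maximum over block $j$. Let $M_j$ be the ceiling of the maximum of $S_k(u)$ from time $0$ to the end of that block. Set $k_0=M_0=0$.

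There are at most $(q(q\log\Lambda+2))^J\le e^{\eta n/4}$ possible sequences $(k_j,M_j)$. Hence, one sequence is shared by a set $G\subset\sigma^{-1}(U_n)$ whose length satisfies

$$\log|G|+(1-a)M_J\ge n(P+3\eta/4)-C.\tag{15}$$

In particular, $M_J\ge\eta n/2$ for large $n$. Define the *record times* $\mathcal{R}:=\{k_j:M_j>M_{j-1}\}$. On $G$, we always have $S_{k_j}\le M_j$. If $k_j\in\mathcal{R}$, then also

$$S_{k_j}>M_j-1,\qquad S_{k_j}\ge S_l\quad\text{for }l\le k_j.\tag{16}$$

*Step 2: Positions at record times locate the initial point.* Take $\delta$ below the thresholds of Lemma 2 for $T,\ldots,T^{2q}$. Let $G'\subset G$ be such that $T^k\sigma(G')$ has diameter at most $\delta$ for every $k\in\mathcal{R}$. We claim that

$$|G'|\le Ce^{-M_J+\eta n/4}.\tag{17}$$

Call an interval $I$ *$j$-adapted* if $|I|\le\delta e^{-M_j}$ and the curve $T^{k_j}\sigma|_I$, rescaled to $[0,1]$, has $[\,\cdot\,]_p\le\delta$. The domain of $\sigma$ is a union of $C$ intervals that are $0$-adapted. We show that, if $I$ is $(j-1)$-adapted, then $G'\cap I$ is covered by $C_p\Lambda^{2q/p}$ intervals that are $j$-adapted. The constant $C_p$ does not depend on $q$ or $\delta$.

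Since $k_j-k_{j-1}\le2q$, Lemma 2 lets us cut $I$ into at most $100\Lambda^{2q/p}$ pieces $I'$ on which the rescaled curve $g$ of $T^{k_j}\sigma$ has $|g|_p\le\delta/100$. Let $g_0$ be its Taylor polynomial of degree $p-1$. Then $|g-g_0|$ and $|g'-g_0'|$ are at most $\delta/100$. Put $w:=\max\{\delta,|I'|e^{M_j}\}$, so that $|g'|\le w$ at points of $G$. Define a set $Y\subset[0,1]$ containing the rescaled $G'\cap I'$ as follows.

- If $w=\delta$, let $Y:=\{|g_0'|\le2w\}$.
- If $w>\delta$, then $M_j>M_{j-1}$, so $k_j\in\mathcal{R}$. By (16), $|g'|>w/e$ at points of $G$. Pick $x_*\in T^{k_j}\sigma(G')$ and let $Y:=\{w/4\le|g_0'|\le2w,\ |g_0-x_*|\le2\delta\}$.

In both cases, $Y$ has at most $C_p$ components and $|Y|\le C_p\delta/w$. Indeed, in the second case, each coordinate of $g_0$ has at most $p$ intervals of monotonicity, so $\int_Y|g_0'|\le C_p\delta$.

Cut $Y$ into $C_p$ intervals of length at most $\delta/(4w)$. On each, $|g'|\le3w$, so the rescaled curve has $[\,\cdot\,]_p\le3\delta/4+\delta/100$. Its length in the original parameter is at most $|I'|\delta/w\le\delta e^{-M_j}$. These intervals are therefore $j$-adapted.

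Induction gives $|G'|\le C(C_p\Lambda^{2q/p})^Je^{-M_J}$, which implies (17) for large $p$ and then large $q$.

Now let $u$ be uniform on $G$. For a finite partition $\xi$ of $\mathbb{X}$ with diameter at most $\delta$, let $H_n$ be the joint entropy of the atoms containing $T^k\sigma(u)$, $k\in\mathcal{R}$. By (15) and (17),

$$H_n-aM_J\ge n(P+\eta/2)-C.\tag{18}$$

*Step 3: An invariant measure that carries the expansion.* List $\mathcal{R}\cup\{0\}$ as $0=e_0<e_1<\cdots$. For $K\ge1$, let $\mathcal{T}_K$ be the union of the integer intervals $[e_{i-1},e_i)$ of length at most $K$. At most $n/K$ intervals are omitted.

Let $\widehat T$ be the induced map on the unit tangent bundle, and let $z_l(u)$ be the unit tangent of $T^l\sigma$ at $u$. The continuous function $\varphi(x,v):=\log|DT(x)v|$ satisfies $\varphi(z_l)=S_{l+1}-S_l$. Define

$$\widehat\nu_{K,n}:=\frac1n\sum_{l\in\mathcal{T}_K}\operatorname{Law}(z_l(u)).$$

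Pass to a subsequence on which $M_J/n\to\chi>0$ and $\widehat\nu_{K,n}\to\widehat\nu_K$ weakly for every $K$. The measures $\widehat\nu_K$ increase to a measure $\widehat\nu$ of mass at most one. Since $\widehat T_*\widehat\nu_K-\widehat\nu_K$ has total variation at most $2/K$, the limit is invariant. Its projection $\nu$ to $\mathbb{X}$ is supported in $Z$.

By (16), every increment $S_{e_i}-S_{e_{i-1}}$ lies in $[0,q\log\Lambda+2]$. The increments sum to within one of $M_J$. Omitting $n/K$ of them shows that $\int\varphi\,\mathrm{d}\widehat\nu_K=\chi+O(1/K)$. Thus, $\int\varphi\,\mathrm{d}\widehat\nu=\chi$, and $\nu\ne0$.

Each $l\in\mathcal{T}_K$ is followed by a record time within $K$ steps. Hence, (16) gives $S_l-S_{l-i}\ge-K\log\Lambda$ for $i\le l$. For fixed $i$, the open set

$$\Big\{z:\sum_{t=1}^i\varphi(\widehat T^{-t}z)<-K\log\Lambda\Big\}$$

has $\widehat\nu_{K,n}$-measure at most $i/n$, and so is $\widehat\nu_K$-null. It follows that the Birkhoff average of $\varphi$ is nonnegative $\widehat\nu$-almost everywhere. This average is one of the two exponents $\pm\lambda(x)$, so it equals $\lambda(x)$. Therefore,

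$$\int\lambda\,\mathrm{d}\nu=\chi.\tag{19}$$

*Step 4: The same measure carries the entropy.* Choose $\xi$ with $\nu$-null boundaries. Put $\xi^\ell:=\bigvee_{0\le i<\ell}T^{-i}\xi$. For a finite measure, define its entropy as its mass times the entropy of its normalization.

The set $\mathcal{T}_K$ has at most $n/K+1$ components. Hence, all but $\ell(n/K+1)$ record times lie in exactly $\ell$ of the windows $[l,l+\ell)$ with $l\in\mathcal{T}_K$. Shearer's inequality and the concavity of entropy give

$$\frac{H_n}n\le\frac1\ell H_{\nu_{K,n}}(\xi^\ell)+\ell\Big(\frac1K+\frac1n\Big)\log|\xi|,$$

where $\nu_{K,n}$ is the projection of $\widehat\nu_{K,n}$. Let $n$, then $K$, then $\ell$ tend to infinity. We obtain $\limsup H_n/n\le h(\nu)$. With (18) and (19), this yields

$$h(\nu)-a\int\lambda\,\mathrm{d}\nu\ge P+\eta/2.$$

By ergodic decomposition and (13), the left side is at most $\nu(\mathbb{X})P\le P$, a contradiction. ∎

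### B. Covering the Strongly Expanded States

**Lemma 4.** *Let $U$ be as in Lemma 3, and let $V$ be an open neighborhood of $Z$ with closure in the interior of $U$. Fix $c_0>0$. For all $t$ and all small $r$, the set $\{x\in V_t:\|DT^t(x)\|\ge c_0/r\}$ is covered by $Cr^{-1-a}e^{t(P_Z(a)+3\eta)}$ balls of radius $r$.*

*Proof.* Cover $\mathbb{X}$, with bounded overlap, by coordinate squares of side $r$ from a finite atlas. Parametrize a square that meets our set by $f_0$ on $[0,1]^2$, and put $f_k:=T^k\circ f_0$. Then $|f_t|_1\ge c$. Choose $p$ with $(\Lambda+1)^{1/(p-1)}\le e^\eta$, and then a small constant $\delta<c$. Let $k\le t$ be the first time with $|f_k|_1>\delta$. For small $r$, we have $k\ge1$ and $[f_0]_p\le1$.

Up to time $k$, the images of the square have diameter at most $2\Lambda\delta$. For small $\delta$, the square thus lies in $U_k$. Lemma 2 gives $[f_k]_p\le(\Lambda+1)^k$, and (8) then gives $|f_k|_2\le Ce^{\eta k}$. Hence, $\|Df_k\|\ge\delta/2$ on a fraction $ce^{-2\eta k}$ of the square. There, $\|DT^k\|\ge c/r$.

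The square contributes at least $cr^{1+a}e^{-2\eta k}$ to the integral in (14) at time $k$. So at most $Cr^{-1-a}e^{k(P_Z(a)+3\eta)}$ squares have a given $k$. Sum over $k\le t$. ∎

### C. The Area of the Graph in a Ball

**Lemma 5.** *For all small $r$, all $\tau$ and all $z\in\Gamma_\tau$, the part of $\Gamma_\tau$ within distance $r$ of $z$ has area at least $cr^2$.*

*Proof.* Write $z=(x,y)$ and $\varrho(x'):=|(x',T^\tau x')-z|$. Let $t\in(0,r)$ be a regular value of $\varrho$. The component of $\{\varrho\le t\}$ containing $x$ lies in a coordinate disc of diameter $Cr$. Its outer boundary is a smooth Jordan curve $\mathcal{C}$, which bounds a disc $\Delta\ni x$ there.

The curve $T^\tau\mathcal{C}$ lies within distance $r$ of $y$, so it bounds a small disc $\Delta'$. The set $T^\tau\Delta$ is a component of the complement of $T^\tau\mathcal{C}$ and has area $O(r^2)$. It must therefore equal $\Delta'$, and so $y\in\Delta'$. For $x'\in\mathcal{C}$,

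$$t\le|x'-x|+|T^\tau x'-y|\le C\big(\operatorname{length}\mathcal{C}+\operatorname{length}T^\tau\mathcal{C}\big).$$

Thus, the sphere of radius $t$ about $z$ meets $\Gamma_\tau$ in length at least $ct$. Sard's theorem and the coarea formula finish the proof. ∎

### D. From Mixtures to Ergodic Measures

Let $\mathcal{Z}$ be the closure, in the Hausdorff metric, of the family of finite orbit segments $\{x,Tx,\ldots,T^kx\}$. This family of compact sets is itself compact.

**Lemma 6.** *For each $Z\in\mathcal{Z}$, there is $a\in[0,1]$ with $2a+sP_Z(a)\le\Phi(s)$.*

*Proof.* We first show that any $\mu_1,\mu_2\in\mathcal{E}_Z$ are homoclinically related. We adapt the argument of [12, Section 6], using recurrence in place of transitivity.

By (K), choose a horseshoe related to $\mu_i$ and a periodic orbit $\mathcal{O}_i$ in it. Assume $\mathcal{O}_1\ne\mathcal{O}_2$, since otherwise there is nothing to prove. Take a disc $Q_2$ from (Q) for $(\mu_2,\mathcal{O}_2)$, so small that its closure contains the unstable manifold of no point of $\mathcal{O}_1$. Then take a disc $Q_1$ for $(\mu_1,\mathcal{O}_1)$ of smaller invariant area.

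Both discs meet $Z$, so some orbit visits both. Poincaré recurrence then gives $T^nQ_1\cap Q_2\ne\emptyset$ for arbitrarily large $n$.

We claim that $W^u(\mathcal{O}_1)$ meets $Q_2$. This is clear if $\mathcal{O}_1$ meets $Q_2$. Otherwise, $\mathcal{O}_1$ is disjoint from $\overline{Q_2}$, because $\partial Q_2\subset W^s(\mathcal{O}_2)\cup W^u(\mathcal{O}_2)$. By comparison of areas, $T^nQ_1$ cannot contain $Q_2$. For the times $n$ above, its boundary therefore meets $Q_2$. Its stable sides converge to $\mathcal{O}_1$, so an unstable side meets $Q_2$ for large $n$. This proves the claim.

An arc of $W^u(\mathcal{O}_1)$ thus runs from $Q_2$ to the exterior of $Q_2$. It cannot meet $W^u(\mathcal{O}_2)$, so it crosses a stable side of $Q_2$. After forward iteration, a subarc crosses the local stable manifold of a point of $\mathcal{O}_2$, close to that point. It then meets all nearby stable leaves of the horseshoe. By (S), it meets one transversally. Transversality persists for nearby leaves, and those in $W^s(\mathcal{O}_2)$ are dense. Hence, $W^u(\mathcal{O}_1)$ meets $W^s(\mathcal{O}_2)$ transversally. Exchanging the indices proves that $\mu_1$ and $\mu_2$ are related.

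Let $(\bar h,\bar\lambda)$ be a finite convex combination of points $(h(\mu),\lambda(\mu))$ with $\mu\in\mathcal{E}_Z$. By what we have shown and (K), there are ergodic measures with entropy at least $\bar h-o(1)$ and exponent at most $\bar\lambda+o(1)$. From (1),

$$\bar h\min\{s,2/\bar\lambda\}\le\Phi(s).\tag{20}$$

Let $\mathcal{A}$ be the closed convex hull of these points and the origin. The minimax theorem gives

$$\min_{a\in[0,1]}\big(2a+sP_Z(a)\big)=\max_{(h,\lambda)\in\mathcal{A}}\big(sh-(s\lambda-2)_+\big).\tag{21}$$

If $\mathcal{E}_Z$ is empty, this value is zero. Otherwise, the points $\theta(\bar h,\bar\lambda)$ with $\theta\in[0,1]$ are dense in $\mathcal{A}$. Since $\bar h\le\bar\lambda$, the objective at such a point is at most $\bar h\min\{\theta s,2/\bar\lambda\}$. Now apply (20). ∎

### E. Completing the Count

Fix $\eta>0$. For each $Z\in\mathcal{Z}$, take $a_Z$ from Lemma 6 and write $P_Z=P_Z(a_Z)$. Take neighborhoods $V\subset U$ for which Lemmas 3 and 4 hold for both $T$ and $T^{-1}$. By compactness of $\mathcal{Z}$, finitely many $Z$ suffice for every orbit segment to lie in one of their sets $V$. Sums below run over this finite family.

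Let $\Sigma$ be a maximal $2r$-separated subset of $\Gamma_\tau$. Let $\Sigma_1$ consist of those $z\in\Sigma$ for which $\|DT^\tau(x)\|\le r^{-2}$ whenever $(x,T^\tau x)$ is within $r$ of $z$. The area element of $\Gamma_\tau$ is at most $C\|DT^\tau(x)\|\,\mathrm{d}x$, because the determinant is bounded above and below. Lemmas 5 and 3 give

$$|\Sigma_1|\le Cr^{-2}\int_{\|DT^\tau\|\le r^{-2}}\|DT^\tau\|\,\mathrm{d}x\le C\sum_Zr^{-2-2a_Z}e^{\tau(P_Z+\eta)}.\tag{22}$$

Each remaining point of $\Sigma$ is within $r$ of a pair $(x,y)\in\Gamma_\tau$ with $\|DT^\tau(x)\|>r^{-2}$. The orbit from $x$ to $y$ lies in one of the sets $V$. Let $t$ be the first time with $\|DT^t(x)\|\ge1/r$. Then $\|DT^t(x)\|\le\Lambda/r$, so $\|DT^{\tau-t}(T^tx)\|\ge1/(\Lambda r)$. An invertible $2\times2$ matrix satisfies $\|A^{-1}\|=\|A\|/|\det A|$. Hence, $\|DT^{-(\tau-t)}(y)\|\ge c/r$.

Apply Lemma 4 to $x$ with $(T,t)$, and to $y$ with $(T^{-1},\tau-t)$. Each product of two $r$-balls accounts for at most $C$ points of $\Sigma$. Summing over $t$ and $Z$, we get

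$$|\Sigma\setminus\Sigma_1|\le C(\tau+1)\sum_Zr^{-2-2a_Z}e^{\tau(P_Z+3\eta)}.\tag{23}$$

Since $|\mathcal{D}|\le C|\Sigma|$, equations (22), (23) and Lemma 6 yield $\overline F(s)\le2+\Phi(s)+3\eta s$. Let $\eta\to0$. ∎

### F. Proof of Corollary 1

Ergodic measures of maximal entropy exist [20], so we may take $s>0$. Sufficiency in (i) is Theorem 1. Conversely, (6) and (7) give ergodic measures with $h(\mu_k)\to h_{\rm top}$ and $\lambda(\mu_k)\to\lambda_*\le2/s$. In (C), this forces $\beta=1$ and $h(\mu')=h_{\rm top}$. Some ergodic component of $\mu'$ then has maximal entropy and exponent at most $2/s$.

For (ii), suppose area has positive entropy. By Pesin's formula and Ruelle's inequality, one of its ergodic components has $h=\lambda>0$. Then (7) gives $F(s)=4$ for $s\ge2/\lambda$.

Conversely, $F(s)=4$ gives ergodic measures whose entropies and exponents have a common limit, at least $2/s$. Fact (C) yields $\mu'$ with $h(\mu')\ge\lambda(\mu')>0$, and hence an ergodic component with $h=\lambda>0$. This hyperbolic measure satisfies Pesin's formula for both $T$ and $T^{-1}$, so it is absolutely continuous [21]. The exponent is thus positive on a set of positive area, and Pesin's formula for area completes the proof. ∎

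## VII. Examples

*The Duffing oscillator.* Let $T$ be the time-$\Delta t$ map of $\ddot z=-\tfrac12\dot z+z-z^3$, as in [2]. Take $\mathbb{X}=\{\dot z^2/2-z^2/2+z^4/4\le5\}$. This energy decreases strictly along nonconstant orbits. All invariant measures therefore sit on the three equilibria, and $h_{\rm top}=0$. Theorem 1 gives $F(s)=2$ for every $s$, even though the saddle makes the Lipschitz constant of $T^\tau$ grow exponentially.

*Cat maps.* For a hyperbolic automorphism of the two-torus with exponent $\lambda$, formula (7) gives $F(s)=2+\min\{s\lambda,2\}$. Now take the product of two such maps, with $\lambda_1<\lambda_2$. Covering numbers multiply up to constants, so

$$F(s)=4+\min\{s\lambda_1,2\}+\min\{s\lambda_2,2\}.$$

The law (6) again ends exactly at $s_\mu=2/\lambda_2$. For $2/\lambda_2<s<2/\lambda_1$, volume satisfies $\min\{sh,\dim_H\}>F(s)-4$. Hence, the direct analogue of (7) is false in dimension four.

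*The standard map.* Theorem 2 applies at every parameter value. By Corollary 1, the map has positive metric entropy if and only if its dictionary reaches size $r^{-4+o(1)}$ at some lag proportional to $\log(1/r)$. We do not decide here for which parameters this happens.

## VIII. Conclusions and Future Directions

In this paper, we relate the size of a coherency-based dictionary to invariants of the system being learned. Topological entropy sets its initial growth with the lag. For conservative surface maps, entropy and Hausdorff dimension together determine its exponent at every logarithmic lag.

Three questions remain open. First, for dissipative systems and in higher dimensions, we have only bounds beyond the range of Theorem 1. Second, with too few samples for saturation, the sampling density should enter the exponent. Third, our analysis is deterministic, and the effect of noise on a scale comparable to $r$ remains to be determined.
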